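# Beating support enumeration in nonconvex quadratic programming, with polylogarithmic dependence on the precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a quadratic function on $\mathbb R^n_+$ whose Hessian has norm at most 1. We show that at most $2^n\exp(-cn/\ln^6(2/\sigma))$ of its local minimizers are $\sigma$-regular. This means that strict complementarity and second order sufficiency hold with margin $\sigma$, and that the variables and multipliers are at most $1/\sigma$. A randomized algorithm lists them within the same bound, up to a polynomial factor. As a consequence, and with no nondegeneracy assumption, quadratic programs over the simplex can be solved to inverse polynomial accuracy in time $2^{n-\Omega(n/\ln^6n)}$. The same holds for normalized convex quadratic programs with a copositive equilibrium constraint, with the constraints satisfied to that accuracy.

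**Keywords.** Equilibrium constraints, strict complementarity, copositive matrices, local minimizers, exponential algorithms.

## 1. Introduction

Equilibrium constraints make a feasible set a union of exponentially many pieces [11]. Benouahboun and Mansouri [3] asked for a fast algorithm for the problem

$$(CQPEC)\qquad \text{Minimize } f(x)=\tfrac12x^TGx+d^Tx\quad\text{s.t. } Ax=b,\quad x^TQx=0,\quad x\ge0,$$

where $A$ is $m\times n$ with $m<n$, $G$ is positive semidefinite and $Q$ is copositive. Their approach rests on strict complementarity and on a penalty function with a positive definite Hessian. We study how much these two properties can save over trying all $2^n$ supports.

We use "copositive" in the usual sense: $x^TQx\ge0$ for $x\ge0$. The definition in [3] asks that $Q$ be entrywise nonnegative. In that special case the supports are independent sets of a graph, and $3^{n/3}$ pieces suffice [14]. For general $Q$, penalization leads to the nonconvex problem

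$$(QP)\qquad\text{Minimize } F(x)=\tfrac12x^THx+h^Tx\quad\text{s.t. }x\ge0 .$$

Throughout, $H$ is symmetric with spectral norm $\|H\|\le1$.

**Definition 1.** Let $0<\sigma\le1$. A point $x\ge0$ with support $S$ and gradient $y=Hx+h$ is a *$\sigma$-regular minimizer* if

$$y\ge0,\qquad x^Ty=0,\qquad \sigma\le x_i+y_i\le1/\sigma\ \text{ for all }i,\qquad H_{SS}\succeq\sigma I.$$

Such a point is a strict local minimizer, and it is determined by its support.

Counting local minimizers is an old problem, studied on the simplex in connection with evolutionarily stable strategies [7]. Their supports form an antichain, so there are $O(2^n/\sqrt n)$ of them, and examples with growth rate $1.4933$ are known [6]. Finding a local minimizer over a polytope is NP-hard [1], and finding a KKT point over a box is CLS-complete [9]. On the simplex, the grid method of [5] reaches accuracy $\delta$ in time $n^{O(1/\delta)}$, but it does not beat enumeration when $\delta\le1/n$. The general bounds that we know from the literature, both for counting and for optimization at such accuracy, improve on $2^n$ by polynomial factors at most.

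Write

$$N(n,t)=2^n\exp\left(-\frac{cn}{\ln^6t}\right),$$

where $c>0$ is an absolute constant that may differ between statements. We prove two results.

- There are at most $N(n,2/\sigma)$ minimizers that are $\sigma$-regular, and they can be listed within this bound up to a polynomial factor (Corollary 10).
- Without any regularity assumption, there are at most $2N(n,2nB/\delta)$ disjoint wells of depth $\delta$ in the region $\|x\|_1\le B$, provided $\|h\|_\infty\le1$. The bottom of such a well can be approximated within the same bound up to a polynomial factor (Theorem 13).

For fixed $\sigma$ the base of the exponential is below 2. The saving is still $\exp(\Omega(n/\ln^6n))$ for inverse polynomial $\sigma$, and $\exp(\Omega(n^{1/7}))$ for $\sigma=\exp(-n^{1/7})$.

Several ingredients are borrowed. A vertex is determined by its descending edges, as in the proofs of the upper bound theorem by McMullen [13] and Seidel [17]. We use this in a random form that resembles Tuza's set-pair inequality [18]. Solving a complementarity problem by a linear program over its feasible polyhedron goes back to Mangasarian [12]. Fixing random coordinates to weaken dependence is familiar from correlation rounding [16]. Section 6 uses an isolation argument in the style of [2, 15]. The new step is a comparison of Schur complements at two levels of fixing, which shows that one of three biased guessing procedures must succeed.

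Section 2 gives applications, and Section 3 gives the basic identity. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 removes regularity by a perturbation, and Section 7 contains examples. Four lemmas are proved in the annex.

## 2. Some applications in mathematical programming

The following statements follow from Corollary 10 and Theorem 13. In algorithmic statements all data are rational. "Time $N$" means an expected number of bit operations at most $N$ times a polynomial in the input length. We write $e$ for the all-ones vector.

### 2.1. Strict equilibrium constraints

The first two assumptions of [3] are as follows.

(a) Some $w$ satisfies $A^Tw>0$ and $b^Tw>0$.

(b) At each feasible point, $x_i>0$ holds exactly when $(Qx)_i=0$.

**Remark 1.** These assumptions leave feasibility NP-hard, since they hold for the subset sum system $u+u'=e$, $a^Tu=t$, $u^Tu'=0$, $u,u'\ge0$. The polynomial bound in [3] uses a third assumption, that $\beta$ is bounded on the solutions of

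$$Ax=b,\qquad A^T\pi-Gx-\beta Qx+z=d,\qquad x,z,\beta\ge0.$$

If $\{x\ge0:Ax=b\}$ is nonempty, this is incompatible with (a). Indeed, any $\beta\ge0$ is allowed by taking $\pi=-tw$ with $t$ large. We do not use this assumption.

Scale the constraints so that $\|Q+A^TA\|\le1$, and put $H=Q+A^TA$ and $h=-A^Tb$.

**Proposition 1.** *Under (a) and (b), every feasible point of $(CQPEC)$ is a $\sigma$-regular minimizer of this $(QP)$ for some $\sigma>0$. Given $\sigma$ such that some optimal solution is $\sigma$-regular, an exact optimal solution can be found with probability at least $1-2^{-n}$ in time $N(n,2/\sigma)$.*

*Proof.* A feasible point $x$ minimizes $x^TQx$ on the orthant. Hence $y=Qx\ge0$, $x^Ty=0$ and $Q_{SS}\succeq0$. By (b), $x+y>0$.

Suppose that $H_{SS}$ is singular. Then some $v\ne0$ supported on $S$ has $(Qv)_S=0$ and $Av=0$. By (a), $v$ has a negative component. Move from $x$ along $v$ until a coordinate $i\in S$ vanishes. The resulting point $x'$ is feasible and has $x'_i=(Qx')_i=0$, contrary to (b).

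For the algorithm, list the $\sigma$-regular minimizers by Corollary 10 and return the best feasible one. □

### 2.2. General copositive equilibrium constraints

Under (a), a scaling of the variables makes $e^Tx=1$ one of the equations.

**Proposition 2.** *Let $(CQPEC)$ be feasible, with all entries of its data in $[-1,1]$ and with $e^Tx=1$ among its equations. Let $f^*$ be its value and $0<\delta\le1$. In time $N(n,2n/\delta)$ one can find, with probability at least $1/4$, a point $x\ge0$ such that*

$$f(x)\le f^*+\delta,\qquad x^TQx+\|Ax-b\|^2\le\delta^2 .$$

*Proof.* Put $P=8/\delta^2$, $r=\|Ax-b\|$ and $\Phi(x)=f(x)+P(x^TQx+r^2)$. For $x\ge0$ we have $\|x\|_1\le1+r$ and $f(x)\ge-1-r$. Therefore

$$\Phi(x)\ge-\tfrac32+\tfrac P2(x^TQx+r^2).\tag{1}$$

The function $F=(\Phi-\Phi(0))/(5Pn^2)$ has $\|H\|\le1$ and $\|h\|_\infty\le1$. By (1), $F(x)\le1$ implies $\|x\|_1\le5n$. Theorem 13, with accuracy $\delta/(5Pn^2)$, gives $x$ with $\Phi(x)\le f^*+\delta\le5/2$. Both assertions follow, the second one from (1). □

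### 2.3. Standard quadratic programming and copositivity

**Proposition 3.** *Let $M$ be symmetric with entries in $[-1,1]$, and let $0<\delta\le1$. A point of the unit simplex that minimizes $u^TMu$ up to an additive error $\delta$ can be found with probability at least $1/4$ in time $N(n,2n/\delta)$.*

*Proof.* Take $H=(M+2ee^T)/(3n)$ and $h=-e/n$. For $u$ in the simplex, put $q(u)=u^TMu+2\in[1,3]$. Then

$$nF(tu)=\frac{t^2q(u)}6-t,\qquad \min_{t\ge0}\,nF(tu)=-\frac3{2q(u)}.$$

Thus $F(x)\le1$ implies $\|x\|_1\le7n$. Apply Theorem 13 with accuracy $\delta/(6n)$. The point obtained is nonzero, and its normalization $u$ satisfies $q(u)\le\min q+\delta$. □

In particular, a violation of copositivity of size greater than $\delta$ on the simplex can be detected within this time. See [4] for the role of this problem in optimization. All success probabilities can be amplified by repetition.

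## 3. Preliminaries

Let $\Lambda$ be the least power of two that is at least $\max\{2/\sigma,\Lambda_0\}$, and put $R=\ln\Lambda$. Here $\Lambda_0$ is a sufficiently large absolute constant, so $R=O(\ln(2/\sigma))$. Vector norms without a subscript are Euclidean.

For the analysis, fix a $\sigma$-regular minimizer $x^*$ with gradient $y^*$ and support $S$. Put $s_i=1$ for $i\in S$ and $s_i=-1$ otherwise. We have

$$2/\Lambda\le x_i^*+y_i^*\le\Lambda/2,\qquad H_{SS}\succeq(2/\Lambda)I.$$

Suppose that $H_{TT}$ is positive definite and $i\notin T$. Let $v_i(T)$ be the vector equal to $1$ at $i$, to $-H_{TT}^{-1}H_{Ti}$ on $T$, and to zero elsewhere. Define the pivot

$$p_i(T)=H_{ii}-H_{iT}H_{TT}^{-1}H_{Ti}.$$

If $T\subseteq S$, then $1\le\|v_i(T)\|\le\Lambda$. If also $i\in S$, then $2/\Lambda\le p_i(T)\le1$.

The algorithm will guess the values of $x^*$ on a small set $J$. For $i\notin J$, write

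$$v_i^J=v_i\big(S\setminus(J\cup\{i\})\big),\qquad p_i^J=p_i\big(S\setminus(J\cup\{i\})\big),\qquad z_i^J=\begin{cases}p_i^Jx_i^*,&i\in S,\\ y_i^*,&i\notin S.\end{cases}$$

Then

$$\Lambda^{-1}\le\|v_i^J\|/z_i^J\le\Lambda^3.\tag{2}$$

**Lemma 4.** *Let $U=S\setminus J$ and $w\in\mathbb R^n$.*

(i) *There is a vector $\mu$ with $\|\mu\|\le\Lambda\|w\|$ such that, for all $x$ and $y=Hx+h$,*

$$w^T(x-x^*)=\sum_{i\in U}\frac{w^Tv_i^J}{p_i^J}\,y_i+\sum_{i\notin S\cup J}(w^Tv_i^J)\,x_i+\mu_J^T(x-x^*)_J.\tag{3}$$

(ii) *We have $\sum_{i\notin J}(w^Tv_i^J)^2\le\Lambda^2\|w\|^2$.*

(iii) *The vector $h^J=h+H_{\cdot J}x_J^*$ satisfies $\|h^J\|\le\Lambda\sqrt n$ and $(h^J)^Tv_i^J=-s_iz_i^J$ for $i\notin J$.*

*Proof.* Let $\lambda$ equal $H_{UU}^{-1}w_U$ on $U$ and zero elsewhere. Put $\mu=w-H\lambda$, so that $\mu_U=0$. For $i\in U$, the vector $v_i^J/p_i^J$ is column $i$ of $H_{UU}^{-1}$, extended by zeros. Hence $\lambda_i=w^Tv_i^J/p_i^J$. For $i\notin S\cup J$ we have $\mu_i=w^Tv_i^J$. Now (3) is the identity

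$$w^T(x-x^*)=\lambda^T(y-y^*)+\mu^T(x-x^*).$$

The estimates in (i) and (ii) follow from $p_i^J\le1$ for $i\in U$, $\|\lambda\|\le\frac\Lambda2\|w\|$ and $\|\mu\|\le(1+\frac\Lambda2)\|w\|$.

For (iii), use $h^J=y^*-H_{\cdot U}x_U^*$. The vector $(Hv_i^J)_U$ is zero if $i\notin S$, and it is $p_i^J$ times the $i$th unit vector if $i\in U$. □

For $0\le k<n$, choose $(J,i)$ uniformly subject to $|J|=k$ and $i\notin J$. Define

$$\alpha(k)=\mathbb E\big[s_i\ln\|v_i^J\|\big],\qquad \beta(k)=\mathbb E\Big[s_i\ln\frac{\|v_i^J\|}{z_i^J}\Big],\qquad \gamma(k)=\mathbb E\big[\mathbf 1_{i\in S}\ln p_i^J\big],$$

where the last integrand is zero for $i\notin S$. These averages satisfy

$$\alpha(k)-\beta(k)=\gamma(k)+\frac1n\sum_{i=1}^ns_i\ln(x_i^*+y_i^*).\tag{4}$$

The last term does not depend on $k$. So between two values of $k$, either $\gamma$ hardly changes, or one of the values of $\alpha$ and $\beta$ is far from zero. The algorithm has one procedure for each possibility.

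## 4. The algorithm

Put

$$\varepsilon=10^{-3},\qquad\vartheta=\Lambda^{-17},\qquad k_2=\Big\lfloor\frac{10^{-12}n}{R^3}\Big\rfloor,\qquad k_1=\Big\lfloor\frac{k_2}{10^4R}\Big\rfloor .$$

Ordinary guessing imposes $x_i=0$ or $y_i=0$ for every $i$. The next routine leaves some indices undecided and lets a linear program decide them. It takes a set $J$, rates $\eta_i\in[0,1/2]$ for $i\notin J$, and a rule for a cost vector $w$. The rule may use $\hat x$ and the labels of the indices of rate zero.

**ROUTINE LP**

- **Step 1.** Draw $\hat x$ uniformly from $\{0,\vartheta,\dots,\Lambda-\vartheta\}^J$.
- **Step 2.** Independently for each $i\notin J$, leave $i$ unlabelled with probability $\eta_i$. Otherwise give it one of the labels "$x_i=0$" and "$y_i=0$", with equal probabilities.
- **Step 3.** Round $w$ to a rational vector $\tilde w$ with $\|\tilde w-w\|\le\Lambda^{-3}$. Minimize $\tilde w^Tx$ subject to the labels and to
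$$y=Hx+h,\qquad 0\le x,y\le\Lambda e,\qquad\hat x\le x_J\le\hat x+\vartheta e.$$
- **Step 4.** From an optimal $x$ form $S'=\{i:x_i\ge1/\Lambda\}$. Reverse the membership of each index independently with probability $1/\Lambda$, and return the resulting set.

The three procedures are as follows.

**Procedure A($k$).** Draw uniformly a set $K$ of size $k+1$, a subset $T$ of its complement, and a sign $\chi=\pm1$. Add each $i\in K$ to $T$ independently with probability

$$\frac12\Big(1+\frac{\chi\varepsilon}{2R}\min\Big\{1,\frac{\ln\|v_i(T)\|}R\Big\}\Big),$$

all these probabilities being computed from the initial $T$. Return the resulting set.

**Procedure B($k$).** Draw uniformly a set $J$ of size $k$ and a number $\theta\in\{\pm j\Lambda^{-6}:1\le j\le\Lambda^{11}\}$. Draw a standard Gaussian vector $g\in\mathbb R^n$. Run LP with

$$\eta_i=\frac{\varepsilon}{44R},\qquad w=g-\theta\,(h+H_{\cdot J}\hat x).$$

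**Procedure C.** Draw uniformly sets $J\subset K$ of sizes $k_1$ and $k_2+1$, and put $I=K\setminus J$. Draw a standard Gaussian vector $g\in\mathbb R^I$. Run LP with $\eta_i=1/10$ if $i\in I$ and $g_i>0$, and with $\eta_i=0$ otherwise. Let $T$ be the set of indices outside $K$ labelled "$y_i=0$". The cost vector is zero outside $I$, and

$$w_i=g_i\sqrt{\bar p_i}\qquad(i\in I),$$

where $\bar p_i$ is the point of $[1/\Lambda,1]$ nearest to $p_i(T)$.

A procedure returns the empty set if its linear program is infeasible or if it meets a matrix $H_{TT}$ that is not positive definite.

**ALGORITHM.** Choose one of the following seven options uniformly, and return its output.

- Include each index independently with probability $1/2$.
- Include each index independently with probability $1/3$.
- Run one of A($k_1$), A($k_2$), B($k_1$), B($k_2$), C.

One run solves at most one linear program. Random real numbers are generated only to the precision needed for the comparisons and for Step 3. A run therefore takes expected polynomial time.

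## 5. Convergence

The main result bounds from below the probability of each regular support.

**Theorem 5.** *There is an absolute constant $c>0$ such that, for every $\sigma$-regular minimizer of $(QP)$, the algorithm returns its support with probability at least*

$$\tfrac1{20}\,2^{-n}\exp(cn/R^6).$$

The proof uses Lemmas 6–9, which are proved in the annex.

In Routine LP, call $\hat x$ *right* if $\hat x=\vartheta\lfloor x_J^*/\vartheta\rfloor$, and call a label right if $x^*$ satisfies it. Let $w$ be the cost vector obtained when $\hat x$ and the labels of rate zero are right. For $i\notin J$, set

$$\rho_i=\begin{cases}1&\text{if }w^Tv_i^J\ge2\Lambda^{-2}\text{ and }\|w\|\le\Lambda^7\sqrt n,\\-1&\text{otherwise.}\end{cases}$$

**Lemma 6.** *For fixed $J$, rates and cost rule, Routine LP returns $S$ with probability at least*

$$2^{-n}\exp\Big(\sum_{i\notin J}(\eta_i\rho_i-\eta_i^2)-18R|J|-\frac{2Rn}\Lambda\Big).$$

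In the next three lemmas, $n\ge R^6$ and $k\in\{k_1,k_2\}$. Since $\Lambda_0$ is large, we then have $k_2\ge10^{-12}n/(2R^3)$.

**Lemma 7.** *If $|\alpha(k)|\ge\varepsilon$, then A($k$) returns $S$ with probability at least $2^{-n-1}\exp\big((k+1)\varepsilon^2/(4R^2)\big)$.*

**Lemma 8.** *If $|\beta(k)|\ge\varepsilon$, then B($k$) returns $S$ with probability at least $2^{-n}\exp(10^{-10}n/R^2)$.*

**Lemma 9.** *If $|S|\ge n/3$ and $\gamma(k_2)-\gamma(k_1)\le4\varepsilon$, then C returns $S$ with probability at least $2^{-n}\exp(k_2/1000)$.*

*Proof of Theorem 5.* If $n<R^6$, uniform guessing proves the assertion for any $c\le1$. If $|S|\le n/3$, guessing with probability $1/3$ succeeds with probability at least

$$(2^{2/3}/3)^n\ge2^{-n}\exp(n/20).\tag{5}$$

Assume that neither case holds. If one of $|\alpha(k_1)|$, $|\alpha(k_2)|$, $|\beta(k_1)|$, $|\beta(k_2)|$ is at least $\varepsilon$, apply Lemma 7 or Lemma 8. Otherwise (4) gives $\gamma(k_2)-\gamma(k_1)\le4\varepsilon$, and Lemma 9 applies.

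Since $k_1+1\ge k_2/(10^4R)$, the argument of the exponential in each lemma is at least $cn/R^6$. The appropriate option is chosen with probability $1/7$. □

**Corollary 10.** *For real data with $\|H\|\le1$, problem $(QP)$ has at most $N(n,2/\sigma)$ minimizers that are $\sigma$-regular. For rational data, all of them can be computed exactly, with probability at least $1-2^{-n}$, in time $N(n,2/\sigma)$.*

*Proof.* Let $\nu$ be their number. They have distinct supports, and a run returns one set. Hence $\nu\le20\cdot2^n\exp(-cn/R^6)$. The direct sum of $t$ copies of the problem has $\nu^t$ such minimizers, with the same $\sigma$ and the same norm. Applying the bound to it and letting $t\to\infty$ removes the factor 20.

Now make $\lceil60n\,2^n\exp(-cn/R^6)\rceil$ independent runs. For each returned set $S$, test whether $H_{SS}\succeq\sigma I$, solve $H_{SS}x_S=-h_S$, and check Definition 1. The probability of missing some minimizer is at most $2^n\exp(-3n)\le2^{-n}$. □

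Strict complementarity can be dropped from the count if one accepts a polynomial dependence on the condition number.

**Proposition 11.** *At most $2^{n+1}\exp(-n/(200\kappa))$ KKT points of $(QP)$ have a support $S$ for which $H_{SS}$ is positive definite with condition number at most $\kappa$.*

*Proof.* By (5), at most $2^n\exp(-n/20)$ of them have $|S|\le n/3$.

For the others, draw a standard Gaussian vector $g$. Draw labels as in Step 2, with $J=\emptyset$, $\eta_i=\eta\mathbf 1_{g_i>0}$ and $\eta=1/(10\sqrt\kappa)$. Minimize $g^Tx$ subject to $x\ge0$, $Hx+h\ge0$ and the labels.

Fix one of the points $x^*$, and write $v_i=v_i^\emptyset$. Identity (3) needs only $H_{SS}\succ0$. Suppose that every labelled index carries "$y_i=0$" if $i\in S$ and "$x_i=0$" if $i\notin S$, and that every unlabelled index has $g^Tv_i>0$. Then (3) shows that $x^*$ is the unique optimum. Given $g$, this event has probability $2^{-n}\prod_i(1+\eta_i\operatorname{sign}g^Tv_i)$.

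For jointly Gaussian centered variables $X,Y$ with correlation $r$,

$$\mathbb E[\mathbf 1_{X>0}\operatorname{sign}Y]=\frac{\arcsin r}\pi.\tag{6}$$

The correlation of $g_i$ and $g^Tv_i$ is positive for every $i$. For $i\in S$ and $W=H_{SS}^{-1}$, it equals

$$W_{ii}/\sqrt{(W^2)_{ii}}\ge\sqrt{W_{ii}/\|W\|}\ge\kappa^{-1/2}.$$

Use Jensen's inequality and $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$. The probability that $x^*$ is the unique optimum is at least

$$2^{-n}\exp\Big(\frac{\eta n}{3\pi\sqrt\kappa}-\frac{\eta^2n}2\Big)\ge2^{-n}\exp\Big(\frac n{200\kappa}\Big).$$

These events are disjoint for distinct points, which proves the bound. □

## 6. Initialization of the algorithm

A given problem may have no regular minimizer. We therefore perturb $h$ before running the algorithm.

**Definition 2.** A *well of depth $\delta$* is a nonempty compact set $W\subset\mathbb R^n_+$ such that $F\ge\min_WF+\delta$ on the boundary of $W$ relative to $\mathbb R^n_+$.

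In this section $\|h\|_\infty\le1$, $B\ge1$ and $0<\delta\le1$. Put

$$\tau=\frac\delta{4B},\qquad\sigma=\frac\tau{16nB},\qquad F_\xi(x)=F(x)+\xi^Tx,$$

where $\xi$ is uniform in $[0,\tau]^n$.

**Lemma 12.** *Let $W\subseteq\{\|x\|_1\le B\}$ be a well of depth $\delta$. With probability at least $1/2$, the minimizer of $F_\xi$ on $W$ is unique and is a $2\sigma$-regular minimizer of $F_\xi$.*

*Proof.* Any minimizer $x$ satisfies

$$F(x)\le\min_WF+\delta/4.\tag{7}$$

It lies in the relative interior of $W$, so it is a local minimizer on the orthant. Its coordinates and those of its gradient $y$ are at most $B+2\le1/(2\sigma)$.

The function $\xi\mapsto\min_WF_\xi$ is concave, and each minimizer is a supergradient. The minimizer is therefore unique for almost every $\xi$. In that case its support satisfies $H_{SS}\succ0$, since a null vector would give a segment of minimizers.

Fix $i$ and the other coordinates of $\xi$, and vary $t=\xi_i$. By Fubini's theorem we may assume uniqueness for almost every $t$. By concavity, $x_i(t)\in[0,B]$ is nonincreasing.

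Where the support is a given $S\ni i$, the function $x_i(t)$ agrees with an affine function of slope $-(H_{SS}^{-1})_{ii}\le-1$. Its derivative equals this slope almost everywhere on that set. The integral of the absolute derivative of a monotone function is at most its variation. Hence

$$\mathbb E\big[\mathbf 1_{i\in S}(H_{SS}^{-1})_{ii}\big]\le B/\tau,\qquad\Pr(0<x_i<2\sigma)\le2\sigma/\tau .$$

Where $x_i(t)=0$, the point $x(t)$ is the unique minimizer on $W\cap\{x_i=0\}$, and this point does not depend on $t$. There $y_i$ is nonnegative and equals $t$ plus a constant. Thus $\Pr(x_i=0,\ y_i<2\sigma)\le2\sigma/\tau$.

Some $x_i+y_i$ is therefore below $2\sigma$ with probability at most $4n\sigma/\tau\le1/4$. By Markov's inequality, $\operatorname{tr}H_{SS}^{-1}>4nB/\tau$ with probability at most $1/4$. Outside this last event, $H_{SS}\succeq4\sigma I$. □

**Theorem 13.** *Let $\|H\|\le1$, $\|h\|_\infty\le1$, $B\ge1$ and $0<\delta\le1$.*

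(i) *The region $\{x\ge0:\|x\|_1\le B\}$ contains at most $2N(n,2nB/\delta)$ pairwise disjoint wells of depth $\delta$.*

(ii) *In time $N(n,2nB/\delta)$ one can compute a list of points of $\mathbb R^n_+$ with the following property. For each such well $W$, with probability at least $1/4$ the list contains $x\in W$ with $F(x)\le\min_WF+\delta$.*

(iii) *If $F(x)>1$ whenever $x\ge0$ and $\|x\|_1>B$, then with probability at least $1/4$ the best point of the list solves $(QP)$ up to an additive error $\delta$.*

*Proof.* (i) By Lemma 12, for some $\xi$ at least half of the wells in any finite disjoint family contain a $2\sigma$-regular minimizer of $F_\xi$. Apply Corollary 10.

(ii) Round $\xi$ down to a uniform rational grid of mesh at most $\sigma^2/n$, obtaining $\tilde\xi$. List the $\sigma$-regular minimizers of $F_{\tilde\xi}$.

Suppose that the event of Lemma 12 holds, with minimizer $x$. Solving the stationarity equations of $F_{\tilde\xi}$ on the same support gives a point $\tilde x$ with $\|\tilde x-x\|\le\sigma/2$. The gradient changes by at most $\sigma$. So $\tilde x$ is $\sigma$-regular, and it is listed with probability at least $1/2$.

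Along the segment from $x$ to $\tilde x$, the function $F$ changes by at most $(B+\sqrt n+1)\sigma/2\le\delta/4$. By (7), the segment does not meet the relative boundary of $W$. Thus $\tilde x\in W$, and it has the required value.

(iii) Since $F(0)=0$, the set $\{x\ge0:F(x)\le1\}$ is a well of depth $\delta$. It contains the global minimizers. □

## 7. Numerical examples

Take

$$H=\frac15\begin{pmatrix}1&2&2\\2&1&2\\2&2&1\end{pmatrix},\qquad h=-\frac15e.$$

The three unit vectors are $\frac15$-regular minimizers. For $x^*=(1,0,0)^T$, $J=\emptyset$ and $w=(1,3,3)^T$, identity (3) reads

$$w^T(x-x^*)=5y_1+x_2+x_3.$$

The linear program thus returns $x^*$ without any label. Direct sums of this example have $3^{n/3}$ minimizers that are $\frac15$-regular, so the count in Corollary 10 must be exponential.

Next take $H=-I$ and $h=e$. All $2^n$ points of $\{0,1\}^n$ are KKT points with $x+y=e$. Strict complementarity alone therefore gives no saving.

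## 8. Conclusion

Strict complementarity and a positive definite reduced Hessian together reduce both the number of local minimizers and the cost of finding them. The saving in the exponent decreases only polylogarithmically with the margin. This is why it survives a small perturbation and extends to the approximate solution of degenerate problems.

The constant $c$ is very small, and we make no claim of practical efficiency. We have not proved a bound $(2-c)^n$ for all strict local minimizers regardless of their margin, nor an exact algorithm with that running time. Both questions are left open.

## Annex

*Proof of Lemma 6.* Consider the event that $\hat x$ is right, all labels are right, and every unlabelled index outside $J$ has $\rho_i=1$. Its probability is

$$\Lambda^{-18|J|}\prod_{i\notin J}\frac{1+\eta_i\rho_i}2\ \ge\ 2^{-n}\exp\Big(\sum_{i\notin J}(\eta_i\rho_i-\eta_i^2)-18R|J|\Big).$$

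On this event $x^*$ is feasible in Step 3. Let $x$ be optimal, and let $U=S\setminus J$. Put $t_i=y_i$ for $i\in U$ and $t_i=x_i$ for $i\notin S\cup J$. Then $0\le t_i\le\Lambda$, and $t_i=0$ for labelled indices.

If all indices outside $J$ are labelled, then $t=0$. Otherwise $\|\tilde w\|\le2\Lambda^7\sqrt n$, and $\tilde w^Tv_i^J\ge\Lambda^{-2}$ for each unlabelled $i$. Apply (3) to $\tilde w$, using $\tilde w^T(x-x^*)\le0$ and $0<p_i^J\le1$ for $i\in U$. We obtain

$$\Lambda^{-2}\sum_it_i\le\Lambda\|\tilde w\|\,\vartheta\sqrt n\le2\Lambda^8\vartheta n.$$

In both cases $\|t\|^2\le2\Lambda^{11}\vartheta n$.

Put $\Delta=x-x^*$. Then $\|\Delta_{U^c}\|^2\le\|t\|^2+\vartheta^2n$, and

$$\Delta_U=H_{UU}^{-1}(y_U-H_{UU^c}\Delta_{U^c}).$$

Consequently

$$\|\Delta\|^2\le(\Lambda+1)^2(\|t\|^2+\vartheta^2n)\le\Lambda^{14}\vartheta n=\Lambda^{-3}n.$$

Each index on which $S'$ and $S$ differ has $|\Delta_i|\ge1/\Lambda$, so there are at most $n/\Lambda$ of them. Step 4 reverses exactly these indices with probability at least

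$$\Lambda^{-n/\Lambda}(1-1/\Lambda)^n\ge\exp(-2Rn/\Lambda).\qquad□$$

*Proof of Lemma 7.* With probability $1/2$, $\chi$ is the sign of $\alpha(k)$. Put $\eta=\varepsilon/(2R)$. If $T=S\setminus K$, then $v_i(T)=v_i^{K\setminus\{i\}}$ for $i\in K$, and its norm lies in $[1,\Lambda]$. Given $K$ and $\chi$, the probability of returning $S$ is therefore

$$2^{-n}\prod_{i\in K}\Big(1+\frac{\chi\eta s_i}R\ln\|v_i^{K\setminus\{i\}}\|\Big).$$

For $i$ uniform in $K$, the pair $(K\setminus\{i\},i)$ has the distribution that defines $\alpha(k)$. By Jensen's inequality, the mean of the product is at least

$$\exp\Big((k+1)\Big(\frac{\eta\varepsilon}R-\eta^2\Big)\Big)=\exp\Big(\frac{(k+1)\varepsilon^2}{4R^2}\Big).\qquad□$$

*Proof of Lemma 8.* We first find a value of $\theta$ that biases the signs $\rho_i$.

Let $\phi(u)=\Pr(|X|<\exp u)$ for a standard Gaussian variable $X$. This distribution function is 1-Lipschitz, and it satisfies $\phi(u)\le\exp u$ and $1-\phi(u)\le\exp(-u)$. With $(J,i)$ as in the definition of $\beta(k)$, put

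$$\ell=\ln(\|v_i^J\|/z_i^J),\qquad\psi(u)=\mathbb E[s_i\phi(u-\ell)],\qquad\bar s=\mathbb E s_i .$$

By (2), $|\ell|\le3R$. Since $\int_{\mathbb R}(\phi(u)-\phi(u-\ell))\,du=\ell$, we have

$$\beta(k)=\int_{\mathbb R}\big(\bar s\,\phi(u)-\psi(u)\big)\,du .$$

For $|u|\ge5R$ the integrand is at most $\exp(3R-|u|)$ in absolute value. Also $|\bar s-\psi(5R)|\le\Lambda^{-2}$. Hence

$$\varepsilon\le|\beta(k)|\le20R\max_{|u|\le5R}|\psi(u)|+(10R+2)\Lambda^{-2}.$$

Every $u\in[-5R,5R]$ is within $1/\Lambda$ of $\ln|\theta|$ for some $\theta$ in the grid of Procedure B. As $\Lambda_0$ is large, some grid point satisfies

$$\operatorname{sign}(\theta)\,\psi(\ln|\theta|)\ge\frac\varepsilon{21R}.\tag{8}$$

It is drawn with probability $1/(2\Lambda^{11})$. Fix it.

Put $w^0=g-\theta h^J$. By Lemma 4(iii),

$$(w^0)^Tv_i^J=g^Tv_i^J+\theta s_iz_i^J.$$

The mean sign of this quantity, over $(J,i)$ and $g$, is the left side of (8).

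We now pass from $w^0$ to $w$. When $\hat x$ is right, $w-w^0$ does not depend on $g$, and its norm is at most $\Lambda^5\vartheta\sqrt k$. By Lemma 4(ii) and $k\le n/2$, the average of $|(w-w^0)^Tv_i^J|$ over $i\notin J$ is at most $\Lambda^{-11}$.

The variable $g^Tv_i^J$ has variance at least 1, so its density is at most $1/2$. Moreover, $\|w\|\le\Lambda^7\sqrt n$ unless $\|g\|>\Lambda\sqrt n$, which has probability at most $\Lambda^{-2}$. The probability that $(w^0)^Tv_i^J>0$ while $\rho_i=-1$ is thus at most $3\Lambda^{-2}$. It follows that

$$\mathbb E\rho_i\ge\frac\varepsilon{21R}-6\Lambda^{-2}\ge\frac\varepsilon{22R}.$$

Apply Lemma 6, and then Jensen's inequality over $J$ and $g$. The logarithm of $2^n$ times the success probability is at least

$$(n-k)\Big(\frac\varepsilon{44R}\Big)^2-18Rk-\frac{2Rn}\Lambda-11R-1.$$

The first term is at least $2.5\cdot10^{-10}n/R^2$, and $18Rk\le1.8\cdot10^{-11}n/R^2$. Since $n\ge R^6$ and $\Lambda_0$ is large, the remaining terms cost at most $10^{-10}n/R^2$. □

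*Proof of Lemma 9.* Fix $J$ and $K$. When the labels outside $K$ are right, $T=S\setminus K$. Put $V=I\cap S$, so that $S\setminus J=T\cup V$. The Schur complement

$$\Sigma=H_{VV}-H_{VT}H_{TT}^{-1}H_{TV}$$

is positive definite. It satisfies $\Sigma_{ii}=p_i(T)=\bar p_i$ and $(\Sigma^{-1})_{ii}=1/p_i^J$. Let $\Gamma$ be $\Sigma$ scaled symmetrically to have unit diagonal, and put

$$r_i=(\Gamma^{-1})_{ii}=\frac{p_i(T)}{p_i^J}\ge1\qquad(i\in V).$$

Since $w_T=0$, we have

$$w^Tv_i^J=p_i^J(\Sigma^{-1}w_V)_i=\frac{p_i^J}{\sqrt{p_i(T)}}\,(\Gamma^{-1}g_V)_i\qquad(i\in V).\tag{9}$$

In view of Lemma 6, we need a lower bound on $\mathbb E_g\exp Z$, where

$$Z=\sum_{i\in I}\mathbf 1_{g_i>0}\Big(\frac{\rho_i}{10}-\frac1{100}\Big).$$

Let $\mathbb E'$ refer to the centered Gaussian law under which $g_V$ has covariance $\Gamma$, the other coordinates remaining standard and independent. Its relative entropy with respect to the standard law is $\frac12\ln\det\Gamma^{-1}$. By Hadamard's inequality this is at most $\frac12\sum_{i\in V}\ln r_i$; see [8] for both facts. A change of measure and Jensen's inequality give

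$$\ln\mathbb E_g\exp Z\ge\mathbb E'Z-\frac12\sum_{i\in V}\ln r_i.\tag{10}$$

Under the new law and for $i\in V$, equation (9) shows that $w^Tv_i^J$ has variance $p_i^J\ge1/\Lambda$ and correlation $r_i^{-1/2}$ with $g_i$. For $i\in I\setminus V$, it equals $g_i\sqrt{\bar p_i}$ plus a linear function of $g_V$. Its variance is again at least $1/\Lambda$, and its correlation with $g_i$ is positive.

Also $\mathbb E'\|w\|^2\le n$. So $\rho_i$ differs from $\operatorname{sign}(w^Tv_i^J)$ with probability at most $2/\Lambda$.

Use (6) together with $\arcsin(r^{-1/2})\ge r^{-1/2}\ge1-\frac12\ln r$. Inequality (10) becomes

$$\ln\mathbb E_g\exp Z\ge\frac{|V|}{10\pi}-\frac{|I|}{200}-\frac{|I|}\Lambda-0.52\sum_{i\in V}\ln r_i.\tag{11}$$

Now average over $J$ and $K$. For $i$ uniform in $I$, the pairs $(J,i)$ and $(K\setminus\{i\},i)$ have the distributions that define $\gamma(k_1)$ and $\gamma(k_2)$. Therefore

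$$\mathbb E|V|\ge\frac{|I|}3,\qquad\mathbb E\sum_{i\in V}\ln r_i=|I|\big(\gamma(k_2)-\gamma(k_1)\big)\le0.004\,|I|.$$

The right side of (11) has mean at least $0.0035|I|$, and $|I|\ge0.9999k_2$. By Lemma 6 and Jensen's inequality, the logarithm of $2^n$ times the success probability is at least

$$0.0035|I|-18Rk_1-\frac{2Rn}\Lambda\ \ge\ 0.0016\,k_2-\frac{2Rn}\Lambda\ \ge\ \frac{k_2}{1000},$$

the last inequality holding because $\Lambda_0$ is large. □
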